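\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\vdm}{\operatorname{vdm}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Separation of variables in Vandermonde determinants\\ on grids of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Vandermonde determinants of products of univariate functions on a tensor product grid of any size in $d$ variables. We give a condition on the pattern of equal factors within slices under which the determinant is the product of the univariate determinants along the grid lines. This extends the bivariate factorizations of De Marchi and Usevich and of Pierro de Camargo and De Marchi. The condition is also necessary for all patterns when $d=2$, and for every $d$ when each factor is either the fixed function of its slice or arbitrary. For general patterns with $d=3$ it is not necessary, and deciding the factorization is at least as hard as symbolic determinant identity testing. As an application, we factor the Vandermonde determinant of two interlacing grids in $d$ variables, for explicit lower sets of monomials, and show that it is nonzero.
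\end{abstract}

\section{Introduction}
The starting point of this paper is a theorem of De Marchi and Usevich \cite{DU14} that arose from interpolation at the Padua points. We first recall this background.

The Padua points \cite{Bos06} are unisolvent for bivariate polynomials of total degree at most $n$, and their Lebesgue constant is $O(\log^2 n)$. They form two interlacing rectangular grids with Chebyshev--Lobatto spacing. Bos, De Marchi and Waldron \cite{BDW09} allowed arbitrary spacing and conjectured that the Vandermonde determinant of the resulting \emph{Padua-like points} is a function of the abscissae times a function of the ordinates. De Marchi and Usevich derived this from the identity
\begin{equation}\label{eq:DU}
\vdm(\X\times\Y,P\circ Q)=\pm\prod_{j=1}^n\vdm(\X,P_{:,j})\prod_{i=1}^m\vdm(\Y,Q_{i,:})
\end{equation}
for the entrywise product of two $m\times n$ polynomial matrices $P(x)$ and $Q(y)$. Their hypotheses are that $n\in\{m,m+1\}$, that $P_{ij}$ is a fixed monic polynomial of degree $i-1$ for $j>i$, and that $Q_{ij}$ is a fixed monic polynomial of degree $j-1$ for $j\le i$. The other entries, written as stars, are arbitrary.

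Pierro de Camargo and De Marchi \cite{PD15} extended \eqref{eq:DU} to arbitrary functions and to general rectangular grids, and proved that the Padua-like determinants do not vanish. Floater \cite{Flo17} proved unisolvence for any interlacing pair of planar grids and a large class of polynomial spaces. In more variables, Dencker and Erb \cite{DE17} treated Lissajous--Chebyshev nodes by discrete orthogonality, which uses their special spacing. Brown \cite{Bro25} expanded general multivariate Vandermonde determinants as \emph{sums} of separated terms, and raised the prospect of explaining factorizations such as \eqref{eq:DU}.

We ask which coincidences among the factors force a single product, in any number $d$ of variables. As in \eqref{eq:DU}, we consider coincidences between factors in the same slice (the same row of $P$, or the same column of $Q$), and we call a system of such coincidences a \emph{pattern}. Our results are as follows.
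\begin{itemize}
\item The $d$-variate form of \eqref{eq:DU} holds for all patterns satisfying a covering condition, which we call \emph{triangularity}. The grid sizes and the functions are arbitrary (Theorem~\ref{thm:main}).
\item For patterns made of fixed entries and stars, the format used in \cite{DU14}, triangularity is necessary and sufficient for every $d$. It amounts to a simple condition on a directed graph (Theorem~\ref{thm:star}).
\item For $d=2$ it is necessary and sufficient among all patterns, and staircases account for every case (Theorem~\ref{thm:two}). The sufficiency of staircases in two variables is essentially due to \cite{DU14,PD15}; the new part is the converse.
\item For general patterns with $d=3$ triangularity is not necessary. The factorization can depend on the characteristic, and deciding it is at least as hard as testing whether a symbolic determinant vanishes (Theorem~\ref{thm:univ}).
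\end{itemize}
In Section~\ref{sec:padua} we deduce the factorization conjectured in \cite{BDW09} for pairs of grids in $d$ variables and suitable lower sets of monomials, with unisolvence whenever the grids interlace.

\section{Notation}
Let $[n]=\{1,\dots,n\}$, and let $e_i$ denote the $i$-th unit vector. The elements of $I=[n_1]\times\dots\times[n_d]$ are called \emph{cells}. A \emph{slice} is a set $I_{k,i}=\{\alpha\in I:\alpha_k=i\}$. A \emph{$k$-line} consists of the $n_k$ cells with prescribed coordinates outside position $k$, ordered by the $k$-th coordinate.

A \emph{pattern} is a partition of every slice into \emph{classes}. The classes of $I_{k,i}$ are the \emph{$k$-classes of level $i$}, and $c_k(\alpha)$ is the $k$-class containing $\alpha$. Classes of different slices are regarded as different even if they coincide as sets. Arrays $P^k=(P^k_\alpha)_{\alpha\in I}$ of univariate functions, $k\in[d]$, \emph{follow} the pattern if $P^k_\alpha=P^k_\beta$ whenever $c_k(\alpha)=c_k(\beta)$. For ordered sets of nodes $\X_k=\{x_{k,1},\dots,x_{k,n_k}\}$ and a $k$-line $L$, put
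\begin{align*}
\vdm(\X_1\times\dots\times\X_d,\,P^1\circ\dots\circ P^d)&=\det\Big[\prod_{k}P^k_\beta(x_{k,\alpha_k})\Big]_{\alpha,\beta\in I},\\
\vdm(\X_k,P^k_L)&=\det\big[P^k_\beta(x_{k,i})\big]_{i\in[n_k],\,\beta\in L}.
\end{align*}
In the first determinant, rows and columns are ordered in the same way. For other finite sets of points and functions, $\vdm$ denotes the determinant of the matrix of values, up to sign.

Only the values at the nodes matter. We therefore attach to each $k$-class $c$ its own \emph{generic vector} $u_c=(u_c(1),\dots,u_c(n_k))^\top$ of indeterminates. Let $\bu_k$ be the set of indeterminates attached to $k$-classes, and $\bu=\bigcup_k\bu_k$. Let $A$ be the $I\times I$ matrix whose column $\beta$ is $u_{c_1(\beta)}\otimes\dots\otimes u_{c_d(\beta)}$, and define
\[
D=\det A,\qquad R_k=\prod_{k\text{-lines }L}\det[u_{c_k(\beta)}]_{\beta\in L},\qquad R=R_1\cdots R_d .
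\]
Over a field $K$, a polynomial is \emph{separated} if it equals $F_1\cdots F_d$ with $F_k\in K[\bu_k]$. The pattern \emph{separates over $K$} if $D$ is separated. The \emph{standard substitution} replaces $u_c$ by $e_i$ for each class $c$ of level $i$. It turns $A$ into the identity matrix.

\section{Patterns for which the variables separate}
\subsection{The main result}
We call a pattern \emph{triangular} if the cells can be totally ordered with the following property:
\begin{quote}
for every cell $\alpha$, one can choose at most one class in each slice not containing $\alpha$ so that the chosen classes cover all cells preceding $\alpha$.
\end{quote}
Merging classes within a slice preserves triangularity.

\begin{theorem}\label{thm:main}
Let $d,n_1,\dots,n_d\ge1$, and let $P^1,\dots,P^d$ be arrays of functions with values in a commutative ring that follow a triangular pattern. Then
\begin{equation}\label{eq:main}
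\vdm(\X_1\times\dots\times\X_d,\,P^1\circ\dots\circ P^d)=\prod_{k=1}^d\ \prod_{k\text{-lines }L}\vdm(\X_k,P^k_L).
\end{equation}
\end{theorem}

The proof uses the following lemma. Its second part says that if the variables separate at all, they do so as in \eqref{eq:main}.

\begin{lemma}\label{lem:sep}
Let $K$ be a field.
\begin{enumerate}
\item[(i)] Every divisor of a nonzero separated polynomial is separated.
\item[(ii)] A pattern separates over $K$ if and only if $D=R$ in $K[\bu]$.
\item[(iii)] If a pattern separates over $K$, so does the pattern that it induces on any nonempty box $J=J_1\times\dots\times J_d\subseteq I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from unique factorization, since each irreducible factor of a separated polynomial lies in one of the rings $K[\bu_k]$.

For (ii), note that $R$ is separated. Conversely, let $D=D_1\cdots D_d$ with $D_k\in K[\bu_k]$, and let $\delta_k$ be the value of $D_k$ under the standard substitution. Then $\delta_1\cdots\delta_d=1$. If we make this substitution in all directions except $k$, then $A$ becomes block diagonal with one block for each $k$-line. Hence $R_k=D_k\prod_{l\ne k}\delta_l$. Multiplying over $k$ gives $R=D$.

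For (iii), set $u_c(j)=0$ whenever $c$ is a $k$-class with level in $J_k$ and $j\notin J_k$. Then $D$ remains separated. It also remains nonzero, because the standard substitution is still possible. The columns of $A$ indexed by $J$ now vanish outside the rows indexed by $J$. So the determinant of the induced pattern divides the specialized $D$, and (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Order the cells as in the definition. For each $\alpha$, extend the choice of classes so that exactly one is chosen in every slice not containing $\alpha$. Define a linear form $\psi_{\alpha,k}$ on vectors of length $n_k$ as follows: $\psi_{\alpha,k}(v)$ is the determinant whose column $\alpha_k$ is $v$ and whose column $i\ne\alpha_k$ is the generic vector of the class chosen in $I_{k,i}$. Let $\Psi$ be the matrix with rows $\psi_{\alpha,1}\otimes\dots\otimes\psi_{\alpha,d}$. Then
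\[
(\Psi A)_{\alpha\beta}=\prod_{k}\psi_{\alpha,k}(u_{c_k(\beta)}).
\]
If $\beta$ precedes $\alpha$, then some $c_k(\beta)$ is a chosen class, and the $k$-th factor is a determinant with two equal columns. Thus $\Psi A$ is triangular, and
\[
D\cdot\det\Psi=\prod_k\prod_{\alpha\in I}\psi_{\alpha,k}(u_{c_k(\alpha)}).
\]
Each factor on the right is the determinant of $n_k$ generic vectors of distinct levels, so it is a nonzero element of $\mathbb Z[\bu_k]$. By Lemma~\ref{lem:sep}(i) and (ii) with $K=\mathbb Q$, we get $D=R$ in $\mathbb Z[\bu]$. Substituting the values of the functions gives \eqref{eq:main}.
\end{proof}

\noindent\textbf{Remark.} The use of products of linear forms that vanish on prescribed elements is in the spirit of the geometric characterization of Chung and Yao \cite{CY77}. Note that $\det\Psi$ never has to be computed.

\subsection{Necessary and sufficient conditions}
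Throughout this subsection $K$ is an arbitrary field. If $K$ is infinite, Lemma~\ref{lem:sep}(ii) shows that a pattern separates exactly when \eqref{eq:main} holds for all $K$-valued arrays that follow it.

In a \emph{star pattern}, each slice has one \emph{distinguished} class, possibly empty, and all its other classes are single cells. Thus each $P^k_\beta$ is either a fixed function $p_{k,\beta_k}$ or a star. Let $s(\beta)$ be the set of those $k$ for which $c_k(\beta)$ is not distinguished. Define a directed graph $\Gamma$ on $I$ by
\[
\beta\to\alpha\quad\Longleftrightarrow\quad\alpha\ne\beta\ \text{ and }\ \alpha_k=\beta_k\text{ for all }k\notin s(\beta).
\]
By a \emph{component} we mean a strongly connected component.

\begin{theorem}\label{thm:star}
For a star pattern in any number of variables, the following are equivalent:
\begin{enumerate}
\item[(a)] the pattern separates over $K$;
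\item[(b)] every component of $\Gamma$ is contained in a line;
\item[(c)] the pattern is triangular.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives (c)$\Rightarrow$(a).

(b)$\Rightarrow$(c). Order the cells so that the components are intervals and arrows between components go from later to earlier cells. Let $\alpha$ belong to the component $C$, which is contained in a $k$-line. Choose the classes $c_k(\beta)$ for $\beta\in C\setminus\{\alpha\}$; they lie in distinct slices not containing $\alpha$. In every slice disjoint from $C$, choose the distinguished class.

It remains to cover a cell $\gamma$ of an earlier component. Let $\beta$ be the cell of $C$ with $\beta_k=\gamma_k$ if there is one, and let $\beta=\alpha$ otherwise. There is no arrow $\gamma\to\beta$, so $\gamma_l\ne\beta_l$ for some $l\notin s(\gamma)$. The slice $I_{l,\gamma_l}$ is disjoint from $C$: for $l=k$ by the choice of $\beta$, and for $l\ne k$ because $C$ lies in a $k$-line. Its distinguished class contains $\gamma$.

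(a)$\Rightarrow$(b). We compare monomials, as in the classical theory of generic determinants \cite{BR91}. Substitute $e_i$ for the vector of each distinguished class of level $i$. Call $\sigma\colon I\to I$ \emph{admissible} if, for every $\beta$, either $\sigma(\beta)=\beta$ or $\beta\to\sigma(\beta)$. Let $\sigma_k(\beta)$ be the cell obtained from $\beta$ by replacing its $k$-th coordinate with that of $\sigma(\beta)$. The monomial
\[
\mu_\sigma=\prod_{\beta\in I}\prod_{k\in s(\beta)}u_{c_k(\beta)}\big(\sigma(\beta)_k\big)
\]
determines the admissible map $\sigma$. Expanding the determinants shows that $D=\sum\pm\mu_\sigma$ over the admissible bijections. Likewise $R=\sum\pm\mu_\sigma$ over the admissible maps for which $\sigma_1,\dots,\sigma_d$ are all bijections. Since $D=R$ by Lemma~\ref{lem:sep},
\begin{equation}\label{eq:bij}
\text{an admissible }\sigma\text{ is bijective}\iff\sigma_1,\dots,\sigma_d\text{ are all bijective}.
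\end{equation}

We first show that every arrow $\beta\to\gamma_0$ inside a component lies on a cycle contained in a line. Take a shortest path $\gamma_0\to\dots\to\gamma_r=\beta$. Let $\sigma$ permute $C=\{\gamma_0,\dots,\gamma_r\}$ cyclically along these arrows and fix all other cells. By \eqref{eq:bij}, each $\sigma_l$ permutes $C$. If $t<r$ and $\gamma_t,\gamma_{t+1}$ differ in coordinate $l$, then $\gamma_t\to\sigma_l(\gamma_t)$. Since the path is shortest,
\begin{equation}\label{eq:short}
\sigma_l(\gamma_t)\in\{\gamma_0,\dots,\gamma_{t-1},\gamma_{t+1}\}.
\end{equation}
For $t=0$ this shows that $\gamma_0$ and $\gamma_1$ lie on a $k$-line for some $k$. Suppose that $\gamma_0,\dots,\gamma_t$ lie on this line, where $1\le t<r$, and that $\gamma_{t+1}$ differs from $\gamma_t$ in a coordinate $l\ne k$. Then $\sigma_l(\gamma_t)$ is off the line, so it equals $\gamma_{t+1}$ by \eqref{eq:short}. Hence $\sigma_k(\gamma_t)=\gamma_t=\sigma_k(\gamma_{t-1})$, contradicting the injectivity of $\sigma_k$. So $C$ lies in the line.

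Next suppose that a cell $\gamma$ lies on a simple cycle in a $k$-line and on a simple cycle in an $l$-line, with $k\ne l$. There is an admissible $\sigma$ for which $\sigma_k$ and $\sigma_l$ are these two cyclic permutations and the other $\sigma_j$ are the identity. The cell $\sigma(\gamma)$ differs from $\gamma$ in two coordinates. It therefore lies on neither line and is fixed by $\sigma$. So $\sigma$ is not injective, contrary to \eqref{eq:bij}.

Consequently, any two arrows of a component that share a cell lie on the same line. Since the component is connected, (b) follows.
\end{proof}

Choose pairwise distinct real numbers $\rho_k(i)$, for $k\in[d]$ and $i\in[n_k]$, and let $\kappa(\alpha)$ be the index $k$ for which $\rho_k(\alpha_k)$ is largest. The star pattern with $s(\alpha)=\{\kappa(\alpha)\}$ is called a \emph{staircase}. The pattern in \eqref{eq:DU} is the case $d=2$, $\rho_1(i)=i+\frac12$, $\rho_2(j)=j$.

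\begin{corollary}\label{cor:stair}
Every staircase is triangular. Thus \eqref{eq:main} holds whenever $P^k_\alpha=p_{k,\alpha_k}$ for all $k\ne\kappa(\alpha)$, with arbitrary functions $p_{k,i}$ and $P^{\kappa(\alpha)}_\alpha$.
\end{corollary}
\begin{proof}
Put $\phi(\alpha)=\sum_l\rho_l(\alpha_l)-\max_l\rho_l(\alpha_l)$. If $\beta\to\alpha$ and $k=\kappa(\beta)$, then $\alpha$ lies on the $k$-line through $\beta$, and
\[
\phi(\alpha)-\phi(\beta)=\rho_k(\alpha_k)-\max_l\rho_l(\alpha_l)\le0,
\]
with equality only if $\kappa(\alpha)=k$. So $\kappa$ is constant along every closed walk, and the walk stays in one line. Apply Theorem~\ref{thm:star}.
\end{proof}

In two variables no other mechanism exists, even when a slice may contain several large classes.

\begin{theorem}\label{thm:two}
For an arbitrary pattern with $d=2$, the following are equivalent:
\begin{enumerate}
\item[(a)] the pattern separates over $K$;
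\item[(b)] the pattern is a staircase or is obtained from one by merging classes;
\item[(c)] the pattern is triangular.
\end{enumerate}
\end{theorem}
\begin{proof}
Only (a)$\Rightarrow$(b) remains to be proved. Write $I=[m]\times[n]$, call the slices $I_{1,i}$ rows and the slices $I_{2,j}$ columns, and call a slice \emph{plain} if it is a single class. We claim that every separating pattern has a plain slice. Given this, Lemma~\ref{lem:sep}(iii) lets us delete plain slices one at a time until no cell is left. Number the rows and columns in the order of deletion, putting the undeleted ones last. These numbers define a staircase as required in (b).

Consider a counterexample to the claim with $m+n$ minimal. Then $m,n\ge2$. After deleting row $i$ we still have a separating pattern, so some column $j(i)$ becomes plain. This column originally has two classes, one of which is $\{(i,j(i))\}$. If $m\ge3$, the map $i\mapsto j(i)$ is injective, and so $n\ge m$. The same argument applies with rows and columns exchanged. Hence either $m=n=2$, or $m=n\ge3$ and both maps are bijective.

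In both cases every slice has exactly two classes, one of them a single cell. Declare the other class distinguished. We obtain a star pattern in which every row contains a cell with $1\in s$ and every column contains a cell with $2\in s$. Restrict $\Gamma$ to the cells with $s\ne\emptyset$, and let $C$ be a component of this subgraph with no outgoing arrow. By Theorem~\ref{thm:star}, $C$ lies in a line.

A cell with $s=\{1,2\}$ has arrows to all other cells. If $C$ contained one, then $C$ would meet every row and every column, which is impossible. So $|s|=1$ on $C$, and by symmetry we may take $(i,j)\in C$ with $s=\{1\}$. It has an arrow to the cell $(i',j)$ with $2\in s$, where $i'\ne i$. That cell belongs to $C$ and has an arrow to the cell $(i',j')$ with $1\in s$, where $j'\ne j$. These three cells of $C$ do not lie in a line, a contradiction.
\end{proof}

The converse of Theorem~\ref{thm:main} holds for one more family. In a \emph{typed pattern} every line is given a type, and two cells of $I_{k,i}$ are in the same class exactly when their $k$-lines have the same type.

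\begin{proposition}\label{prop:typed}
A typed pattern separates over $K$ if and only if it is triangular. This happens if and only if, for all cells $\alpha\ne\beta$, there is a $k$ such that $\alpha_k\ne\beta_k$ and the $k$-lines through $\alpha$ and $\beta$ have the same type.
\end{proposition}
\begin{proof}
Under the last condition, the classes $c_k(\gamma)$, with $k\in[d]$ and $\gamma\ne\alpha$ on the $k$-line through $\alpha$, cover all cells other than $\alpha$. So the pattern is triangular in any order, and it separates.

Suppose the condition fails for $\alpha$ and $\beta$. Make the standard substitution, but for each $k$ with $\alpha_k\ne\beta_k$ interchange $e_{\alpha_k}$ and $e_{\beta_k}$ on all $k$-lines having the type of the one through $\beta$. Then $R=\pm1$, while columns $\alpha$ and $\beta$ of $A$ are equal. Hence $D\ne R$.
\end{proof}

\noindent\textbf{Remark.} This condition is the pairwise exclusivity by which Dourdent et al.\ \cite{Dou26} characterize process functions. The Lugano process discussed there has the types $\alpha_3(1-\alpha_2)$, $\alpha_1(1-\alpha_3)$, $\alpha_2(1-\alpha_1)$ on $\{0,1\}^3$. It gives a triangular pattern in which no slice is a single class. So Theorem~\ref{thm:main} reaches cases where the removal of such slices, which drives the induction in \cite{DU14}, cannot start.

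\subsection{Discussion}
If every slice is a single class, \eqref{eq:main} is the formula for the determinant of a Kronecker product. We have seen that triangularity describes exactly how far this formula extends in three families of patterns. It does not do so for all patterns when $d=3$. Consider the $2\times2\times2$ pattern whose columns come in the four pairs
\[
\begin{array}{ll}
f_1\otimes g_1\otimes *\ \text{ at the cells }(1,2,\cdot),\qquad & *\otimes g_3\otimes h_1\ \text{ at the cells }(\cdot,1,1),\\
f_2\otimes g_2\otimes *\ \text{ at the cells }(2,2,\cdot),\qquad & *\otimes g_4\otimes h_2\ \text{ at the cells }(\cdot,1,2),
\end{array}
\]
where the letters and the eight stars are distinct generic vectors. Three classes cover at most six cells, whereas the last cell in any order has seven predecessors. So the pattern is not triangular. Now replace each pair of stars by $h_1,h_2$ on the left and by $f_1,f_2$ on the right. Each replacement multiplies $D$ by a quotient of two determinants in a single set $\bu_k$. The resulting determinant is $\det[f_1,f_2]^4\det[h_1,h_2]^4R_2$. By Lemma~\ref{lem:sep}(i), the original pattern separates over every field.

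The next theorem explains why a comparably simple description of all separating patterns in three variables should not be expected. Let $G$ be a finite acyclic directed multigraph with two marked vertices $o\ne o'$, and with edges labelled by $1$, $-1$ or indeterminates $\zeta_j$. Its \emph{path polynomial} $\Phi_G\in\mathbb Z[\zeta]$ is the sum, over all directed paths from $o$ to $o'$, of the product of the labels.

\begin{theorem}\label{thm:univ}
From $G$ one can construct in polynomial time a pattern with $d=3$ that, for every field $K$, separates over $K$ if and only if $\Phi_G=0$ in $K[\zeta]$.
\end{theorem}

If $G$ consists of $p$ parallel edges labelled $1$, with $p$ prime, the pattern separates exactly in characteristic $p$. Moreover, the determinant of a matrix with entries $0,\pm1,\zeta_j$ is the path polynomial of a graph that can be constructed in polynomial time \cite{MV97}. Deciding separation for $d=3$ is therefore at least as hard as symbolic determinant identity testing; see \cite{KI04} for the role of identity testing in complexity theory.

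We first encode a product of projections in a pattern.

\begin{lemma}\label{lem:proj}
Let $T\ge2$, and let $U_1,\dots,U_T$ be $n\times n$ matrices whose columns are generic vectors. A vector may be used repeatedly, but always in the same column position. Let $S_t\subseteq[n]$, and let $\pi_t$ be the projection onto the span of the columns of $U_t$ indexed by $S_t$, along the other columns. There is an explicit pattern on $[n]\times[T]\times[T]$ that separates over $K$ if and only if $\pi_T\cdots\pi_1$ is nilpotent over $K(\bu_1)$.
\end{lemma}
\begin{proof}
Read indices in $[T]$ modulo $T$, and take generic vectors $g_j,g_j',h_t,h_t'$ of length $T$. The three factors at the cell $(i,j,t)$ are
\[
U_te_i,\qquad
\begin{cases}g_j'&\text{if }j=t\text{ and }i\in S_t,\\ g_j&\text{otherwise,}\end{cases}\qquad
\begin{cases}h_t'&\text{if }j=t+1,\\ h_t&\text{otherwise.}\end{cases}
\]
The quotient $D/R$ is unchanged by a change of basis in one direction and by rescaling a vector. So we may assume that $g_j=e_j$, $h_t=e_t$ and $g_t'(t)=h_t'(t)=1$. The other entries of the $g_t'$ and $h_t'$ remain algebraically independent over $K(\bu_1)$. Now $R_2=R_3=1$.

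Split $A$ into $n\times n$ blocks indexed by pairs $(j,t)$, and multiply block column $(j,t)$ on the right by $U_t^{-1}$. This divides $D$ by $R_1$. With $E$ denoting the $n\times n$ identity matrix, the block columns become
\[
\begin{array}{ll}
E\otimes e_t\otimes e_t+\pi_t\otimes(g_t'-e_t)\otimes e_t&\text{ for }j=t,\\
E\otimes e_{t+1}\otimes h_t'&\text{ for }j=t+1,\\
E\otimes e_j\otimes e_t&\text{ otherwise.}
\end{array}
\]
Delete the block columns of the third kind and the corresponding block rows; this does not change the determinant. There remain $2T$ block columns, with $E$ on the diagonal. The only other nonzero blocks are $g_t'(t+1)\pi_t$ in row $(t+1,t)$ of column $(t,t)$, and $h_t'(t+1)E$ in row $(t+1,t+1)$ of column $(t+1,t)$. These positions form one cycle of even length, so
\[
D/R=\det(E-\omega\,\pi_T\cdots\pi_1),\qquad\omega=\prod_t g_t'(t+1)\,h_t'(t+1).
\]
Since $\omega$ is transcendental over $K(\bu_1)$, this equals $1$ exactly when the product is nilpotent.
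\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We use projections as the instructions of a program with linear registers, in the manner of Ben-Or and Cleve \cite{BC92}. Let $G$ have $\nu$ vertices, put $q=2\nu+1$, and name the $n=q+3$ column positions $0,1,\dots,q,a,b$. Take one generic vector for each position and use these vectors as a basis $(e_i)$ of $K(\bu_1)^n$. The coordinates $r_i$ in this basis are the registers.

\emph{Instructions.} If $U_t$ is the basis itself, we obtain any coordinate projection, so registers can be cleared. Next replace column $l$ of the basis by a new generic vector $v$, and let $S_t$ contain all positions except some $i\ne l$. The projection is then the assignment $r_i:=\lambda r_l$, with $\lambda=v(i)/v(l)$, which leaves the other registers unchanged. With $S_t=\{i\}$ we get the complementary projection $r\mapsto(r_i-\lambda r_l)e_i$. Similarly, replacing columns $a$ and $b$ by two new vectors gives $r_0:=\xi r_a+\eta r_b$, where $\xi,\eta\ne0$ by Cramer's rule. An instruction can be repeated with the same coefficients by reusing its vectors.

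After rescaling the coordinates, we have the instructions
\begin{gather*}
r_{i-1}:=r_i\quad(1\le i\le q),\qquad r_a:=r_0,\qquad r_b:=r_0,\\
r_q:=\theta r_0,\qquad r_0:=\lambda r_a,\qquad r_0:=\mu r_b,\qquad r_0:=\xi r_a+\eta r_b,\qquad r_0:=\tau_jr_a,
\end{gather*}
with one $\tau_j$ for each $\zeta_j$. The coefficients in the first row can all be made $1$ because the pairs of registers involved form a tree. The other coefficients are nonzero. The $\tau_j$ are algebraically independent over $K$, since each comes from its own generic vector.

\emph{A queue.} Registers $1,\dots,q$ serve as a first-in first-out queue. We remove the front value by $r_0:=r_1$ and shift the others down. We insert a value by $r_q:=\theta r_0$ and copy it down to the first free register. A \emph{round} removes the $q$ values of a full queue and inserts $q$ values, so all of them acquire the same factor $\theta$.

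During a round, any value can be replaced by $0$. It can also be multiplied by one of $\lambda,\mu,\xi,\eta,\tau_j$: copy it into $r_a$ or $r_b$, clear the other of these two registers, and read it back. Finally, two consecutive values $(v,v')$ can be placed in $r_a,r_b$ and reinserted as $(\mu v',\lambda v)$ or as $(\xi v+\eta v',\mu v')$.

We disregard nonzero factors common to the whole queue. Dividing one entry by $\lambda$, $\mu$, $\xi$ or $\eta$ is then the same as multiplying all the others by it. Hence each of the following operations takes a bounded number of rounds: multiplying an entry by $0$ or $\tau_j$; exchanging adjacent entries; replacing adjacent entries $(v,v')$ by $(v+v',v')$.

\emph{The program.} Keep two entries $\Phi_x^+,\Phi_x^-$ for each vertex $x$, and one scratch entry. Start with the coordinate projection onto $e_a$, and let $v$ be the value of $r_a$. Using $r_0:=\lambda r_a$, fill the queue so that, up to a common factor, $\Phi_o^+=v$ and all other entries are $0$. Process the edges so that those entering a vertex precede those leaving it. For an edge $x\to x'$ labelled $1$ or $\zeta_j$, add $\Phi_x^\pm$ or $\tau_j\Phi_x^\pm$, respectively, to $\Phi_{x'}^\pm$. For the label $-1$, add $\Phi_x^\pm$ to $\Phi_{x'}^\mp$. With the scratch entry, each edge needs $O(q)$ of the operations above.

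At the end, $\Phi_{o'}^+-\Phi_{o'}^-=\Phi_G(\tau)v$, up to the common factor. Bring these two entries to the front, move the first into $r_a$ and the second into $r_0$, and apply the projection $r\mapsto(r_a-r_0)e_a$. The whole program is a product of polynomially many projections, chosen independently of $K$, and it equals
\[
r\longmapsto\gamma\,\Phi_G(\tau)\,r_a\,e_a\qquad\text{with }\gamma\ne0.
\]
This map is nilpotent if and only if $\Phi_G=0$ in $K[\zeta]$. Lemma~\ref{lem:proj} completes the proof.
\end{proof}

\section{Application to Padua-like points in $d$ variables}\label{sec:padua}
\subsection{Main definitions}
Let $d\ge2$. For $k\in[d]$, let $\X_k$ and $\Y_k$ be disjoint nonempty subsets of $\mathbb R$, of sizes $n_k$ and $m_k$, with $n_k\le m_k+1$. The nodes are
\[
\A=(\Y_1\times\dots\times\Y_d)\cup(\X_1\times\dots\times\X_d).
\]
The two grids \emph{interlace} if, for every $k$, the points of $\X_k$ and $\Y_k$ alternate along the real line. This implies $n_k\le m_k+1$.

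Choose a staircase with $\rho_k(1)<\dots<\rho_k(n_k)$ for every $k$, subject to
\begin{equation}\label{eq:H}
n_k=m_k+1\quad\Longrightarrow\quad\rho_k(n_k)>\rho_l(i)\ \text{ for all }l\text{ and all }i\le\min(m_l,n_l).
\end{equation}
Such a choice is always possible. For $\alpha\in I$ define the exponent $\varepsilon(\alpha)$ by
\[
\varepsilon(\alpha)_k=\begin{cases}m_k+n_k-\alpha_k&\text{if }k=\kappa(\alpha),\\ \alpha_k-1&\text{otherwise.}\end{cases}
\]
Put $\Lambda_0=\prod_k\{0,\dots,m_k-1\}$, $\Lambda=\Lambda_0\cup\varepsilon(I)$ and $\B=\{z^\gamma:\gamma\in\Lambda\}$.

\begin{lemma}\label{lem:lower}
The map $\varepsilon$ is injective and its image is disjoint from $\Lambda_0$, so $|\B|=|\A|$. Moreover $\Lambda$ is a lower set, that is, $\B$ contains all monomials dividing one of its elements.
\end{lemma}
\begin{proof}
Let $k=\kappa(\alpha)$. Then $\varepsilon(\alpha)_k\ge m_k$, so $\varepsilon(\alpha)\notin\Lambda_0$. Call $\alpha$ \emph{extreme} if $\alpha_l=m_l+1$ for some $l$. In that case \eqref{eq:H} forces $\alpha_k=n_k=m_k+1$. Hence $\varepsilon(\alpha)=\alpha-(1,\dots,1)$, and $\varepsilon(\alpha)_l<n_l$ for all $l$. If $\alpha$ is not extreme, then $k$ is the only index with $\varepsilon(\alpha)_k\ge m_k$, and $\varepsilon(\alpha)_k\ge n_k$. So $\varepsilon(\alpha)$ determines $\alpha$.

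Lowering a positive coordinate $l\ne k$ of $\varepsilon(\alpha)$ by one gives $\varepsilon(\alpha-e_l)$. Lowering coordinate $k$ gives $\varepsilon(\alpha+e_k)$ if $\alpha_k<n_k$. If $\alpha_k=n_k$, it gives a point of $\Lambda_0$, unless $\alpha_l=m_l+1$ for some $l\ne k$. In that remaining case $\alpha$ and $\alpha-e_k$ are both extreme, and it gives $\varepsilon(\alpha-e_k)$.
\end{proof}

For $d=2$ and even $n$, the choice $m_1=m_2=n_2=\frac n2+1$, $n_1=\frac n2$, $\rho_1(i)=i+\frac12$, $\rho_2(j)=j$ gives the Padua-like points and the monomials of total degree at most $n$. For general $d$, the choice $m_k=n_k=n$, $\rho_k(i)=i+k/(d+1)$ gives
\[
\{\gamma:\gamma_k+\gamma_l\le2n-2\text{ for all }k\ne l\}\ \subseteq\ \Lambda\ \subseteq\ \{\gamma:\gamma_k+\gamma_l\le2n-1\text{ for all }k\ne l\}.
\]
For $d\ge3$ these are in general not total degree spaces. They have the shape of the spaces used for Lissajous--Chebyshev nodes in \cite{DE17}.

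\subsection{The Vandermonde determinant}
For a finite set $S\subset\mathbb R$, let $V(S)$ be the product of $x'-x$ over all $x<x'$ in $S$. Put $a_k(z)=\prod_{y\in\Y_k}(z-y)$ and, for $0\le r\le n_k$,
\[
W_{k,r}=\vdm\big(\X_k,\{1,z,\dots,z^{r-1},\ a_k,za_k,\dots,z^{n_k-r-1}a_k\}\big).
\]
Finally, let $N_k(0)=0$, $N_k(n_k+1)=\prod_{l\ne k}n_l$, and
\[
N_k(i)=\prod_{l\ne k}\#\{j:\rho_l(j)<\rho_k(i)\}\qquad(1\le i\le n_k).
\]

\begin{corollary}\label{cor:padua}
With $\A$ and $\B$ as above and $M=m_1\cdots m_d$,
\begin{equation}\label{eq:padua}
\vdm(\A,\B)=\pm\prod_{k=1}^d\Big(V(\Y_k)^{M/m_k}\prod_{r=0}^{n_k}W_{k,r}^{\,N_k(r+1)-N_k(r)}\Big).
\end{equation}
The $k$-th factor depends only on the coordinates in $\X_k$ and $\Y_k$.
\end{corollary}
\begin{proof}
We begin with the block splitting of \cite{BDW09}. Let $P^k_\alpha(z)=z^{n_k-\alpha_k}a_k(z)$ if $k=\kappa(\alpha)$, and $P^k_\alpha(z)=z^{\alpha_k-1}$ otherwise. The product $\prod_kP^k_\alpha(z_k)$ equals $z^{\varepsilon(\alpha)}$ plus a combination of proper divisors of this monomial. By Lemma~\ref{lem:lower}, replacing each $z^{\varepsilon(\alpha)}$ by this product is a unitriangular change of basis.

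The products vanish on $\Y_1\times\dots\times\Y_d$, so the matrix becomes block triangular. One diagonal block is the Kronecker product of the ordinary Vandermonde matrices of the $\Y_k$, with determinant $\pm\prod_kV(\Y_k)^{M/m_k}$. The other has determinant $\pm\vdm(\X_1\times\dots\times\X_d,P^1\circ\dots\circ P^d)$, and Corollary~\ref{cor:stair} applies to it.

On a $k$-line, the cells with $\kappa\ne k$ form an initial segment. If its length is $r$, the line contributes $\pm W_{k,r}$. Exactly $N_k(i)$ of the $k$-lines have $r<i$, which gives the exponents in \eqref{eq:padua}.
\end{proof}

\subsection{The inner determinants}
The factors $W_{k,r}$ can be evaluated by the classical reduction to a Hankel determinant from rational interpolation. Determinants of divided differences play the corresponding role in the bivariate proof of \cite{Flo17}.

\begin{proposition}
Let $\omega_k(z)=\prod_{x\in\X_k}(z-x)$. Then
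\begin{equation}\label{eq:inner}
W_{k,r}=\pm V(\X_k)\sum_{\substack{S\subseteq\X_k\\|S|=n_k-r}}V(S)^2\prod_{x\in S}\frac{a_k(x)}{\omega_k'(x)}.
\end{equation}
If the two grids interlace, then $\vdm(\A,\B)\ne0$, so $\A$ is unisolvent for the span of $\B$.
\end{proposition}
\begin{proof}
We drop the index $k$. The divided difference $\sum_{x\in\X}x^j/\omega'(x)$ equals $0$ for $0\le j\le n-2$ and $1$ for $j=n-1$. Multiply the matrix of $W_r$ on the left by $[x^i/\omega'(x)]_{0\le i<n,\,x\in\X}$, whose determinant is $\pm1/V(\X)$. In the product, the first $r$ columns vanish in the first $n-r$ rows. In the last $r$ rows they form a block with ones on the antidiagonal and zeros above it. Hence
\[
W_r=\pm V(\X)\det\Big[\sum_{x\in\X}x^{i+j}\frac{a(x)}{\omega'(x)}\Big]_{i,j=0}^{n-r-1},
\]
and the Cauchy--Binet formula gives \eqref{eq:inner}.

If the grids interlace, both $a$ and $\omega'$ alternate in sign along $\X$. All terms of the sum in \eqref{eq:inner} are then nonzero and have the same sign. So no factor in \eqref{eq:padua} vanishes.
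\end{proof}

\begin{thebibliography}{BDW09}

\bibitem[BC92]{BC92}
M.~Ben-Or and R.~Cleve.
Computing algebraic formulas using a constant number of registers.
\emph{SIAM Journal on Computing}, 21:54--58, 1992.

\bibitem[BCD+06]{Bos06}
L.~Bos, M.~Caliari, S.~De Marchi, M.~Vianello, and Y.~Xu.
Bivariate Lagrange interpolation at the Padua points: the generating curve approach.
\emph{Journal of Approximation Theory}, 143:15--25, 2006.

\bibitem[BDW09]{BDW09}
L.~Bos, S.~De Marchi, and S.~Waldron.
On the Vandermonde determinant of Padua-like points.
\emph{Dolomites Research Notes on Approximation}, 2:1--15, 2009.

\bibitem[Bro25]{Bro25}
F.~Brown.
Multivariable Vandermonde determinants, amalgams of matrices and Specht modules.
\emph{Journal of Algebra}, 678:253--278, 2025.

\bibitem[BR91]{BR91}
R.~A. Brualdi and H.~J. Ryser.
\emph{Combinatorial Matrix Theory}.
Cambridge University Press, 1991.

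\bibitem[CY77]{CY77}
K.~C. Chung and T.~H. Yao.
On lattices admitting unique Lagrange interpolations.
\emph{SIAM Journal on Numerical Analysis}, 14:735--743, 1977.

\bibitem[DE17]{DE17}
P.~Dencker and W.~Erb.
A unifying theory for multivariate polynomial interpolation on general Lissajous--Chebyshev nodes.
arXiv:1711.00557, 2017.

\bibitem[DLB+26]{Dou26}
H.~Dourdent, A.~Leitherer, E.-C.~Boghiu, K.~Simonov, R.~Kunjwal, and A.~Ac\'{\i}n.
What makes a causal loop consistent?
arXiv:2609.39735, 2026.

\bibitem[DU14]{DU14}
S.~De Marchi and K.~Usevich.
On certain multivariate Vandermonde determinants whose variables separate.
\emph{Linear Algebra and its Applications}, 449:17--27, 2014.

\bibitem[Flo17]{Flo17}
M.~S. Floater.
Polynomial interpolation on interlacing rectangular grids.
\emph{Journal of Approximation Theory}, 222:64--73, 2017.

\bibitem[KI04]{KI04}
V.~Kabanets and R.~Impagliazzo.
Derandomizing polynomial identity tests means proving circuit lower bounds.
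\emph{Computational Complexity}, 13:1--46, 2004.

\bibitem[MV97]{MV97}
M.~Mahajan and V.~Vinay.
Determinant: combinatorics, algorithms, and complexity.
\emph{Chicago Journal of Theoretical Computer Science}, Article 5, 1997.

\bibitem[PD15]{PD15}
A.~Pierro de Camargo and S.~De Marchi.
A few remarks on ``On certain Vandermonde determinants whose variables separate''.
\emph{Dolomites Research Notes on Approximation}, 8:1--11, 2015.

\end{thebibliography}
\end{document}
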